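\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\fnn}{\mathrm{FNN}}
\newcommand{\train}{\mathrm{MSE}_{\mathrm{train}}}
\DeclareMathOperator{\aconv}{aconv}

\title{Stacked versus unstacked DeepONets: Sharp convergence orders for learning operators with weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal approximation theorem for operators gives each trunk function its own branch net. Lu, Jin and Karniadakis merged these nets to save memory. In their experiments the merged (unstacked) DeepONet also generalized better than the stacked one and than fully-connected networks (FNNs), and its error fell rapidly with the dataset size. We determine how far these findings extend in a standard model of training: ReLU networks of unrestricted width, optimized globally under a penalty or budget on the squared norm of all parameters. The data are noiseless, with Gaussian random field inputs (RBF kernel) and one random output location per input. Suppose first that inputs are fully observed. For the forced pendulum, the mean squared error of the stacked DeepONet with branch depth $L$ and a one-layer trunk converges with order exactly $4/(L+3)$ under the best regularization. For unstacked DeepONets and FNNs the order is exactly one, which excludes exponential convergence. For any continuous operator of linear growth and any fixed trunk depth, consider an accuracy strictly between the best ones attainable with $r-1$ and $r\ge3$ trunk functions. As $L\to\infty$, it takes $r^{L+o(L)}$ data points with stacking and at most $1.45^L$ without. Finally, an FNN of comparable depth matches every order up to one that a DeepONet attains, and it does strictly better on a transport operator. With $m\ge5$ sensors, our bounds on the exponents lose at most a factor $1+6/m$.
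\end{abstract}

\section{Introduction}

Neural networks can approximate operators as well as functions. Let $G$ map an input function $u$ to an output function $G(u)$, whose value at a location $y$ is $G(u)(y)$. Chen and Chen \cite{chen} proved that a continuous $G$ is a uniform limit, on compact sets, of expressions
\begin{equation}\label{eq:chen}
\sum_{j=1}^p\underbrace{\sum_{i=1}^n c_{ij}\,\sigma\big(\xi_{ij}\cdot(u(x_1),\dots,u(x_m))+\beta_{ij}\big)}_{\text{branch}}\ \underbrace{\sigma(w_jy+\zeta_j)}_{\text{trunk}},
\end{equation}
where $x_1,\dots,x_m$ are sensors. Here each trunk neuron has a branch net of its own. Lu, Jin and Karniadakis \cite{lu} allowed both parts to be deep and called the result the \emph{stacked} DeepONet. They also merged the $p$ branch nets into one net with $p$ outputs, which gives the \emph{unstacked} DeepONet.

The approximation theorem is silent on generalization, and the evidence on it in \cite{lu} is experimental. Unstacked DeepONets had smaller test errors than stacked ones, and DeepONets had smaller test errors than FNNs. For a forced pendulum, the test error fell exponentially in the dataset size $N$ for small $N$, and like $N^{-1/2}$ afterwards. A theoretical account was left open.

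We ask how far these three findings can be strengthened when generalization is controlled by the size of the weights. We take ReLU networks of unrestricted width, optimize them globally with weight decay or a weight budget, and let an oracle tune the regularization. As in the ODE experiments of \cite{lu}, each input is drawn from a Gaussian random field (GRF) and labeled at one random location. The \emph{convergence order} $\alpha$ is the supremum of the $\beta$ for which the test mean squared error (MSE) is below $N^{-\beta}$ with probability tending to one. We allow $m=\infty$, meaning that the whole input is observed, and put
\[
\theta=1+6/m .
\]
Section~\ref{sec:method} gives the details. Our first result concerns two problems from \cite{lu} on $[0,1]$: the antiderivative $G(u)(y)=\int_0^yu$, and the angle $G(u)=s$ of the pendulum
\begin{equation}\label{eq:pend}
s''=-k\sin s+u,\qquad s(0)=s'(0)=0,\qquad k>0 .
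\end{equation}

\begin{theorem}[\textbf{Convergence Orders}]\label{thm:main}
In the setting of Section~\ref{sec:method}, let $5\le m\le\infty$ and let $G$ be the pendulum operator.
\begin{enumerate}
\item[(a)] For the stacked DeepONet with branch depth $L\ge2$ and a one-layer trunk,
\[
\frac{4}{L+3}\le\alpha\le\frac{4\theta}{L+3}.
\]
\item[(b)] For unstacked DeepONets and FNNs of any fixed depths, $1\le\alpha\le\theta$.
\end{enumerate}
For the antiderivative, (a) and the inequality $\alpha\ge1$ in (b) also hold.
\end{theorem}

With the $100$ sensors used in \cite{lu}, the network \eqref{eq:chen} thus learns the pendulum with an order between $0.8$ and $0.848$. Deeper branches push the order towards zero. Merging the branches raises it to one, and no choice of depth or regularization raises it above $1.06$. The reason for the gap is that a stacked DeepONet pays for $L$ new layers with every new trunk function. At some point it becomes cheaper to memorize the training residuals than to refine the trunk. We also prove an exponential gap in $L$ for general operators and trunks (Theorem~\ref{thm:depth}), and a limit on the advantage of DeepONets over FNNs (Theorem~\ref{thm:fnn}).

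Some works bound the generalization error of DeepONets from above \cite{lmk,gopalani}, but upper bounds cannot rank architectures. Others give lower bounds for all algorithms over large classes of operators \cite{klm}, or fast rates for specially designed networks (see \cite{tour}). These do not describe weight decay on a given operator. Heinlein and Taraz \cite{ht} recently confirmed numerically that stacked DeepONets overfit more than unstacked ones. Outside operator learning, the closest work is that of Parkinson et al.\ \cite{parkinson}, who separate the sample complexities of FNNs of depths two and three as the dimension grows. We take from them the training model and the idea of proving a lower bound by exhibiting a cheap interpolant; see also \cite{ardeshir}. To obtain exact orders, we apply this idea to residuals at all scales of accuracy. Zhang and Wang \cite{zhang} use the fact that weight decay on parallel networks is a sparsity penalty, which is the source of our inequality \eqref{eq:sparse}. Depth improves their rates, whereas here it is harmful. Jacot \cite{jacot} showed that very deep networks can fit data through a scalar bottleneck and so underestimate the rank of the target. We use such bottlenecks in Theorem~\ref{thm:depth}, which locates the sample threshold for each $r\ge 3$.

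Section~\ref{sec:method} describes the networks, the data and the training. Section~\ref{sec:theory} expresses the convergence order through the weight norm needed for approximation. Section~\ref{sec:result} compares the three architectures, and Section~\ref{sec:conc} discusses the limitations. The proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Data generation}

Consider the mean-zero GRF on $[0,1]$ with covariance $\exp(-(x-x')^2/2l^2)$, where $l>0$. For $5\le m<\infty$, the input $u$ is its piecewise linear interpolant at the sensors $x_j=(j-1)/(m-1)$, and $X$ is the space of such interpolants with the Euclidean norm of the sensor values. For $m=\infty$, the input is the field itself, $X=L^2(0,1)$, and a first-layer neuron computes $\sigma(\langle w,u\rangle+\beta)$ with $w\in X$. In both cases $\mu$ denotes the law of $u$.

An \emph{operator} is a continuous map $(u,y)\mapsto G(u)(y)$ on $X\times[0,1]$ with $|G(u)(y)|\le c(1+\|u\|)$. The dataset consists of $N$ independent triplets $(u_i,y_i,G(u_i)(y_i))$ with $(u_i,y_i)\sim\mu\otimes dy$. We write $\|\cdot\|_2$ for the norm of $L^2(\mu\otimes dy)$. The test MSE of a network $f$ is $\|f-G\|_2^2$, and $\train(f)$ is its MSE on the dataset.

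\subsection{Network architectures}

Let $\sigma(t)=\max(t,0)$. A DeepONet is
\[
f(u,y)=\sum_{j=1}^p b_j(u)\,t_j(y)+b_0 .
\]
The trunk net $(t_1,\dots,t_p)$ has $D\ge1$ affine layers, each followed by $\sigma$. A branch net has $L\ge2$ affine layers with $\sigma$ between them. The $b_j$ are $p$ separate branch nets in the stacked case, and the outputs of one branch net in the unstacked case. We put $H=L+D$. Thus \eqref{eq:chen} is stacked with $L=2$ and $D=1$. An FNN applies $H\ge2$ affine layers, with $\sigma$ between them, to $(u,y)$.

All layers have biases. All widths, including $p$, are finite but unrestricted. The \emph{cost} $\cost(f)$ is the sum of the squares of all weights and biases.

\subsection{Training and convergence order}

\begin{definition}[\textbf{Trained Network}]
A network is \emph{trained} if no network of the same architecture improves one of $\train$ and $\cost$ without worsening the other. Let $\err_N$ be the infimum of the test MSE over all trained networks. The \emph{convergence order} is
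\[
\alpha=\sup\big(\{0\}\cup\{\beta>0:\ \PP(\err_N<N^{-\beta})\to1\}\big).
\]
\end{definition}

Trained networks include the minimizers of $\train+\lambda\cost$ for $\lambda>0$, the interpolants of least cost, and the least costly minimizers of $\train$ under a budget $\cost\le C$. All of these exist (Appendix~\ref{apd:basic}). A lower bound on $\err_N$ therefore applies to every way of choosing $\lambda$ or $C$, even one that uses the test error. Our upper bounds use a deterministic $\lambda$ or $C$.

\section{Number of training data for learning nonlinear operators}\label{sec:theory}

In this section, we relate the convergence order to an approximation problem. We need two estimates, which match when $m=\infty$. The first bounds the cost of fitting arbitrary labels. The second shows that networks of smaller cost generalize.

\begin{lemma}\label{lem:mem}
Let $\theta'>\theta$. With probability tending to one, the following holds for all three architectures, all depths and all $z\in[0,\infty)^N$. There is a network $f$ with zero output bias such that $f(u_i,y_i)=z_i$ for all $i$ and
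\[
\cost(f)\le H\Big(N^{\theta'-1}\sum_i z_i^2\Big)^{1/H}.
\]
\end{lemma}

\begin{lemma}\label{lem:gen}
Let $\eta>0$ and $\Gamma(C)=\max\{1,\max_{1\le j\le H}(C/j)^j\}$. With probability tending to one, uniformly in $C$ and the depths, every network of a given architecture with $\cost(f)\le C$ satisfies
\[
\|f-G\|_2^2\le(1+\eta)\,\train(f)+c\,H^5\,\Gamma(C)\,\frac{(\log N)^5}{N},
\]
where $c$ depends only on $\eta$, $G$ and $\mu$.
\end{lemma}

Now fix the operator, the architecture and the depths, and define
\[
C(\varepsilon)=\inf\{\cost(f):\|f-G\|_2^2\le\varepsilon\},\qquad
a=\limsup_{\varepsilon\to0}\frac{H\log(1+C(\varepsilon))}{\log(1/\varepsilon)}\in[0,\infty].
\]

\begin{theorem}\label{thm:order}
We have $\alpha\ge1/(1+a)$. If $C(\varepsilon)\to\infty$ as $\varepsilon\to0$, then $\alpha\le\theta/(1+a)$. If moreover $a$ is a limit and $0<a<\infty$, then $\PP(\err_N\ge N^{-\beta})\to1$ for every $\beta>\theta/(1+a)$.
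\end{theorem}
\begin{proof}
See Appendix~\ref{apd:order}, which also proves the two lemmas.
\end{proof}

In particular, an order above $\theta$ is possible only if $G$ is a limit of networks of bounded cost.

\section{Comparison of the architectures}\label{sec:result}

We first compute $a$ for the two dynamic systems. We then vary the branch depth, and finally turn to FNNs. The subscripts $\st$, $\un$ and $\fnn$ indicate the architecture.

\subsection{Antiderivative and gravity pendulum}

\begin{theorem}\label{thm:cost}
For the antiderivative and the pendulum, as $\varepsilon\to0$,
\[
C_\st(\varepsilon)^{L+1}=\varepsilon^{-(L-1)/4+o(1)}\quad\text{if }D=1,\qquad
a_\un=0\quad\text{for all }L,D .
\]
For the pendulum, $C(\varepsilon)\to\infty$ for all three architectures and all fixed depths.
\end{theorem}
\begin{proof}
See Appendix~\ref{apd:cost}.
\end{proof}

Both upper bounds are attained by the same function, which is piecewise linear in $y$ with $p=\varepsilon^{-1/4+o(1)}$ knots. Each change of slope has size about $1/p$. A stacked DeepONet pays about $p^{-2/(L+1)}$ for each of them. An unstacked DeepONet computes its features once and pays about $1/p$ for each. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:order} and~\ref{thm:cost}, together with the inequality $a_\fnn\le a_\un$ of Theorem~\ref{thm:fnn} for $L=2$ and $D=1$.

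\subsection{Branch depth}

The order $4/(L+3)$ relies on the one-layer trunk. The next result holds for every trunk depth. Let
\[
\varepsilon_r=\inf\Big\|G-\phi_0(y)-\sum_{j=1}^r b_j(u)t_j(y)\Big\|_2^2,
\]
where $\phi_0\in L^2(0,1)$, $b_j\in L^2(\mu)$, and $(t_1,\dots,t_r)$ is a trunk net of depth $D$. The numbers $\varepsilon_r$ decrease to zero. Each is at least the sum of all but the $r$ largest eigenvalues of the covariance of $G(u)$, so all are positive if that covariance has infinite rank.

\begin{theorem}\label{thm:depth}
Fix an operator $G$, the trunk depth $D$, and numbers $\varepsilon>0$ and $\tau>1$. Let $N=\lceil\tau^L\rceil$ and $L\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\varepsilon_r<\varepsilon<\varepsilon_{r-1}$ with $r\ge3$. For the stacked DeepONet, $\PP(\err_N<\varepsilon)$ tends to $0$ if $\tau<r^{1/\theta}$, and to $1$ if $\tau>r$.
\item[(b)] For the unstacked DeepONet, $\PP(\err_N<\varepsilon)\to1$ if $\tau>e^{1/e}=1.444\ldots$
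\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apd:depth}.
\end{proof}

The base in (b) depends on neither the operator nor the accuracy, while the base in (a) grows with the number of trunk functions needed. Stacking $r$ copies of a branch net multiplies the number of parameters by at most $r$, but its price in data is exponential in the depth.

\subsection{Fully-connected networks}

\begin{theorem}\label{thm:fnn}
Compare DeepONets of depths $L,D$ with FNNs of a fixed depth $H'\ge\max(L,D+1)$. For every operator, $a_\fnn\le a_\un\le a_\st$, and
\[
\alpha_\un\ge\min(1,\alpha_\st/\theta),\qquad \alpha_\fnn\ge\min(1,\alpha_\un/\theta).
\]
For $G(u)(y)=\sigma(y-\int_0^1u)$, we have $\alpha_\fnn\ge1$, while $\alpha_\un$ and $\alpha_\st$ are at most $3\theta/5$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apd:fnn}.
\end{proof}

The last operator transports a ramp for unit time at speed $\int_0^1u$, and the gap is strict for $m\ge10$. Transport is known to require many trunk functions \cite{lmhm}. Theorem~\ref{thm:fnn} shows that a disadvantage remains when their number is unrestricted.

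\section{Conclusion}\label{sec:conc}

We have examined three experimental findings of \cite{lu} in a model where the weight norm controls generalization. The advantage of unstacked over stacked DeepONets is a gap in convergence order for a one-layer trunk, and it is exponential in the branch depth for any fixed trunk depth. For fully observed inputs, the best order on the pendulum is exactly one, and an FNN matches every order up to one that a DeepONet attains.

These results concern global optima at unrestricted width. They do not describe the fixed-width networks trained with Adam in \cite{lu}, and they do not limit other learning rules. The bound $\alpha\le\theta$ excludes a faster rate holding for all large $N$, but it does not bound the error from below at each $N$. For Theorem~\ref{thm:main}(a), the last part of Theorem~\ref{thm:order} does give such a bound. We have not determined the stacked order for deeper trunks, or the orders when each input is labeled at many locations, as in the diffusion-reaction experiments of \cite{lu}.

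\appendix

\section{Basic properties of the inputs and the networks}\label{apd:basic}

The letter $c$ denotes a positive constant that may change from line to line. It may depend on $G$, on $\mu$ and on fixed auxiliary parameters. It may also depend on the depths, except in the proofs of Lemmas~\ref{lem:mem} and~\ref{lem:gen} and Theorem~\ref{thm:depth}.

\paragraph{Inputs.} The covariance kernel has a positive Fourier transform. Hence $\mu$ is a nondegenerate Gaussian measure on $X$ and charges every nonempty open set. Also $\PP(\|u\|>R)\le ce^{-R^2/c}$. Let $\Pi_J$ be the orthogonal projection onto the polynomials of degree less than $J$ if $m=\infty$, and onto the first $\min(J,m)$ coordinates otherwise. Then
\begin{equation}\label{eq:tail}
\E\|u-\Pi_Ju\|^2\le c^J/J!.
\end{equation}
This is trivial for finite $m$. For $m=\infty$ it follows from Taylor's formula and $\E|u^{(J)}(x)|^2=(2J-1)!!\,l^{-2J}\le(2/l^2)^JJ!$.

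\paragraph{Shallow nets.} A \emph{shallow net} is a finite sum $\sum_ic_i\sigma(\langle w_i,u\rangle+\beta_i)$, and its \emph{mass} is $\sum_i|c_i|\,\|(w_i,\beta_i)\|$. A function \emph{has mass at most $M$} on a set if it is a uniform limit there of shallow nets of mass at most $M$. For $g\in C^2(\R)$, $R\ge1$ and $|t|\le R$,
\[
g(t)=g(0)+g'(0)t+\int_0^R\big[g''(v)\sigma(t-v)+g''(-v)\sigma(-t-v)\big]dv .
\]
So for $\|w\|\le1$, the function $g(\langle w,u\rangle)$ has, on the ball $\|u\|\le R$, mass at most
\begin{equation}\label{eq:mass}
|g(0)|+2|g'(0)|+2R\int_{-R}^R|g''| .
\end{equation}
For $F\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives
\begin{equation}\label{eq:ridge}
F(x)=\int_{S^{d-1}}g_w(w\cdot x)\,dw,\qquad
g_w(t)=\frac1{2(2\pi)^d}\int_\R\widehat F(\omega w)|\omega|^{d-1}e^{i\omega t}d\omega .
\end{equation}
We bound the mass of $F$ by integrating \eqref{eq:mass} over $w$. These devices are standard \cite{barron,ongie,msx}.

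For a bounded nonconstant activation, one-hidden-layer nets are dense in $L^2$ of any finite measure on $\R^d$ \cite{hornik}. Using $\sigma(t)-\sigma(t-1)$ and the projections $\Pi_J$, we see that shallow nets are dense in $L^2(\mu)$, in $L^2(0,1)$ and in $L^2(\mu\otimes dy)$.

\paragraph{Operations on networks.} A scalar $g$ passes through additional layers as the pair $\sigma(\pm g)$, or as a single neuron if $g\ge0$. With density, this shows that $C(\varepsilon)<\infty$. Two networks of the same architecture, one of which has zero output bias, can be added or subtracted using block matrices, and their costs add. Block matrices also turn a stacked DeepONet into an unstacked one of equal cost.

The \emph{norm} of a layer is the Euclidean norm of its weights and biases. A shallow net of mass $M$ can be written with two layers of norm $\sqrt M$. If only the input layers of a network have biases, we may multiply its layers by positive numbers with product one. If its $H$ layer norms have product $M$, we can thus make its cost $HM^{2/H}$. We call this \emph{balancing}.

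\paragraph{Existence of trained networks.} Bounded widths suffice on a finite dataset (compare \cite{jghg}). In one hidden layer, multiply the incoming parameters and the outgoing weights of neuron $i$ by $\sqrt{v_i}$, where $v_i\ge0$. The cost and the preactivations of the next layer are affine in $v$. If that layer has width $n$, minimizing the cost while preserving its preactivations on the data is a linear program with $Nn$ equality constraints. It has a solution with at most $Nn$ nonzero $v_i$.

The same argument, applied to the output neurons of $b_j$ and $t_j$, gives $p\le N$. Working backwards from the output bounds all widths without increasing the cost. Finally, project the first-layer weights onto the span of the data. The required minima now exist by compactness.

\section{Number of training data for learning nonlinear operators}\label{apd:order}

\begin{proof}[Proof of Lemma~\ref{lem:mem}]
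Fix a finite $d$ with $2\le d\le m$ and $6/d<\theta'-1$. The points $\xi_i=\Pi_du_i\in\R^d$ have a bounded density. By a union bound, with probability tending to one they lie in the ball of radius $R=\log N$ and are separated by $\delta=N^{-2/d}/\log N$.

Take a smooth $\varphi$ supported in the open ball of radius $1/2$ with $\varphi(0)=1$. Put $F(x)=\sum_iz_i\varphi((x-\xi_i)/\delta)$. The terms have disjoint supports, so \eqref{eq:ridge}, Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
\int_{S^{d-1}}\|g_w\|_{W^{2,2}}^2dw\le c\int|\widehat F(\omega)|^2(1+|\omega|)^{d+3}d\omega
\le c\|F\|_{L^2}\|F\|_{W^{d+3,2}}\le c|z|^2\delta^{-3}.
\]
By \eqref{eq:mass}, $F$ has mass at most $M=cR^{3/2}\delta^{-3/2}|z|$ on the ball. For large $N$ we have $M^2\le N^{\theta'-1}|z|^2$.

The value vectors at $\xi_1,\dots,\xi_N$ of shallow nets of mass at most $M$ form the convex hull of a compact subset of $\R^N$. This set is closed, so one such net takes exactly the values $z_i$. Since $z_i\ge0$, we can extend it to any depth by scalar layers of weight one. For a DeepONet, use it as the only branch, with the constant trunk $1$ given by a first-layer bias and scalar layers of weight one. Balancing gives cost at most $HM^{2/H}$.
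\end{proof}

For Lemma~\ref{lem:gen} we use two published results. Let $\epsilon_i$ be independent random signs.
\begin{itemize}
\item \emph{Contraction} \cite[Eq.~(4.20)]{lt}. If $T\subset\R^N$ is bounded, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $\Theta$ is convex and increasing, then $\E\Theta(\sup_{t\in T}\sum_i\epsilon_i\varphi(t_i))\le\E\Theta(\sup_{t\in T}\sum_i\epsilon_it_i)$.
\item \emph{Fast rates} \cite[Theorem~1]{sst}. Suppose that the squared loss of a class is at most $b$, and that $\E\sup_f|N^{-1}\sum_i\epsilon_if(\xi_i)|\le\mathcal R$ for all points $\xi_1,\dots,\xi_N$. Then with probability at least $1-1/N$, every $f$ in the class has test MSE at most $(1+\eta)\train(f)+c_\eta(\mathcal R^2\log^3N+b\log N/N)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $\aconv$ denote the absolutely convex hull. Define
\[
\Phi_1=\{\sigma(\langle w,u\rangle+\beta):\|(w,\beta)\|\le1\},\qquad
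\Phi_{n+1}=\{\sigma\circ g:g\in\aconv\Phi_n\},
\]
and define $\Psi_n$ in the same way for the variable $y$. Each $\Phi_n$ contains the constant $1$. Its members are $1$-Lipschitz and bounded by $1+\|u\|$.

Let $\rho_n$ be the norm of layer $n$ of a sub-network. Each neuron in that layer is a nonnegative multiple of a member of $\Phi_n$, or of $\aconv\Phi_{n-1}$ if the layer has no activation. By Cauchy--Schwarz, the vectors of multipliers can be chosen with norms $\gamma_1=\rho_1$ and $\gamma_n\le\rho_n(1+\gamma_{n-1})$. Hence $\gamma_n\le\sum_{i\le n}\rho_i\cdots\rho_n$. A product of $j$ distinct layer norms of the whole network is at most $(C/j)^{j/2}$. One more application of Cauchy--Schwarz shows that a DeepONet of cost at most $C$ satisfies
\begin{equation}\label{eq:atoms}
f\in A\cdot\aconv\{\phi\psi:\phi\in\Phi_{L-1},\ \psi\in\Psi_D\},\qquad A=H^2\sqrt{\Gamma(C)} .
\end{equation}
Likewise, an FNN lies in $A\cdot\aconv\Phi_{H-1}$, with input $(u,y)$.

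Restrict to $\|u\|\le R=\log N$. We remove layers one at a time, as in \cite{grs}. Put $Z_0=\|\sum_i\epsilon_i(u_i,1)\|$ and $Z_n=\sup_{\phi\in\Phi_n}|\sum_i\epsilon_i\phi(u_i)|$. For $t>0$, symmetry and contraction give $\E e^{tZ_{n+1}}\le2\E e^{tZ_n}$. The bounded differences inequality gives $\E e^{tZ_0}\le\exp(2tR\sqrt N+2t^2R^2N)$. Jensen's inequality with $t=\sqrt{n/N}/R$ yields $\E Z_n\le cR\sqrt{nN}$. The same holds for $\Psi_n$ with $R=1$.

The functions $\phi/R$ and $\psi$ are bounded by $2$, and $4\phi\psi/R=(\phi/R+\psi)^2-(\phi/R-\psi)^2$. By contraction, we may take $\mathcal R=cAR\sqrt{H/N}$ and $b=cA^2R^2$ for all three architectures. Apply the fast-rate bound to $\mu$ conditioned on the ball, which contains all the $u_i$ with probability tending to one. The complement of the ball contributes at most $cA^2\,\E[(1+\|u\|)^2;\|u\|>R]\le cA^2/N$ to the test MSE.
\end{proof}

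\begin{proof}[Proof of Theorem~\ref{thm:order}]
For the first claim, let $a<a'<\infty$ and $\varepsilon=N^{-1/(1+a')}$. For large $N$, some network has test MSE at most $\varepsilon$ and cost at most $C_0=\varepsilon^{-a'/H}$. By Markov's inequality, its training MSE is at most $\varepsilon\log N$ with probability tending to one. Every minimizer of $\train+(\varepsilon/C_0)\cost$ then has training MSE at most $2\varepsilon\log N$ and cost at most $2C_0\log N$. Since $\Gamma(C)\le(1+C)^H$ and $C_0^H/N=\varepsilon$, Lemma~\ref{lem:gen} bounds its test MSE by $c\varepsilon(\log N)^{H+5}$. Hence $\alpha\ge1/(1+a)$.

For the other claims, let $\beta>\theta/(1+a)$. Choose $\theta'>\theta$ and $\gamma\ne\theta'$ with $\theta'/(1+a)<\gamma<\beta$, and put $\kappa=(\theta'-\gamma)/H$. Take a network with test MSE at most $N^{-\gamma}$ and cost at most $C(N^{-\gamma})+N^\kappa/2$. With probability tending to one, its vector of training residuals has squared norm at most $N^{1-\gamma}\log N$. Fit the positive and negative parts of this vector by Lemma~\ref{lem:mem}, using an exponent between $\theta$ and $\theta'$. For large $N$ this costs at most $N^\kappa/2$ and produces an interpolant of the data. A trained network cannot cost more than an interpolant. So with probability tending to one,
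\begin{equation}\label{eq:cap}
\cost(f)\le C(N^{-\gamma})+N^\kappa\qquad\text{for every trained }f .
\end{equation}

Suppose that $\alpha>\beta$, and put $F(N)=C(N^{-\beta})$. For large $N$ we have $\lfloor N/2\rfloor^{-\beta}\le N^{-\gamma}$, so \eqref{eq:cap} implies
\[
F(N)\le F(\lfloor N/2\rfloor)+N^\kappa .
\]
If $\kappa<0$, then $F$ is bounded, contrary to $C(\varepsilon)\to\infty$. If $\kappa>0$, then $F(N)=O(N^\kappa)$. This gives $a\le(\theta'-\gamma)/\beta<\theta'/\gamma-1<a$, again a contradiction. Hence $\alpha\le\theta/(1+a)$.

Finally, let $a\in(0,\infty)$ be a limit. Since $\theta'-\gamma<a\gamma$, the right side of \eqref{eq:cap} is $N^{a\gamma/H+o(1)}$. For large $N$ this is less than $C(N^{-\beta})=N^{a\beta/H+o(1)}$, so no trained network has test MSE below $N^{-\beta}$.
\end{proof}

\section{Antiderivative and gravity pendulum}\label{apd:cost}

We prove Theorem~\ref{thm:cost} in three parts.

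\subsection{Lower bound for stacked DeepONets}

Let $f$ be stacked, with any trunk depth, and put $K=\cost(f)/(L+1)$. Let $q_j$ be the product of the $L$ layer norms of $b_j$ and the norm of the parameters of the output neuron $t_j$. These parameter sets are disjoint for different $j$. The inequality of arithmetic and geometric means therefore gives $\sum_jq_j^{2/(L+1)}\le K$. Order the $q_j$ decreasingly and pad with zeros. Then $q_n^{2/(L+1)}\le K/n$, so
\begin{equation}\label{eq:sparse}
\sum_{j\ge n}q_j\le K\,(K/n)^{(L-1)/2}\qquad\text{for all }n\ge1 .
\end{equation}

Now let $D=1$. Put $\psi_f(y)=\E[u(0)f(u,y)]$, and define $\psi_G$ likewise. Since $u(0)$ is standard normal, $\|\psi_f-\psi_G\|_{L^1}\le\|f-G\|_2$ and
\[
\psi_f(y)=\sum_j\E\big[u(0)(b_j(u)-b_j(0))\big]\,\sigma(w_jy+\zeta_j).
\]
The Lipschitz constant of $b_j$ is at most the product of its layer norms. So the $j$th term changes slope at most once, by at most $cq_j$.

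On some interval, $\psi_G$ is $C^2$ with $|\psi_G''|\ge c_0>0$. For the antiderivative, this holds because $\psi_G'$ is $e^{-y^2/2l^2}$ or its piecewise linear interpolant. For the pendulum, $\psi_G''(y)=\E[u(0)(u(y)-k\sin s(y))]$ is continuous and equals $1$ at $y=0$.

Let $I$ be the middle half of that interval, $h=|I|/(4n)$, and $\Delta\psi(y)=\psi(y+h)-2\psi(y)+\psi(y-h)$. Then $|\Delta\psi_G|\ge c_0h^2$ on $I$. The second differences of the terms with $j<n$ vanish outside a set of measure at most $2hn=|I|/2$. That of the $j$th term has $L^1$ norm at most $cq_jh^2$. Integrating over the rest of $I$ gives
\[
4\|f-G\|_2\ge h^2\Big(\frac{c_0|I|}2-c\sum_{j\ge n}q_j\Big).
\]
Take $n=\lceil c_1(1+K)^{(L+1)/(L-1)}\rceil$ with $c_1$ large. By \eqref{eq:sparse}, the bracket is at least $c_0|I|/4$. Hence $\|f-G\|_2^2\ge cn^{-4}$, and so $(1+C_\st(\varepsilon))^{L+1}\ge c\,\varepsilon^{-(L-1)/4}$.

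\subsection{Upper bounds}

Fix $\delta\in(0,1)$. Consider functionals $F$ that are real on $X$ and holomorphic on the strip $\|\operatorname{Im}u\|<\delta$ in its complexification. Let $[F]$ be the supremum of $|F(u)|/(1+\|u\|)$ on the strip. The next proof treats leading and trailing variables separately, as is common in parametric approximation \cite{cd}.

\begin{lemma}\label{lem:hol}
Let $\eta>0$, let $p$ be sufficiently large, and put $J=\lceil\log p\rceil$. For every $F$ with $[F]<\infty$ there is a shallow net $g$ in the variable $\Pi_Ju$, of mass at most $p^\eta[F]$, such that $\|F\circ\Pi_J-g\|_{L^2(\mu)}\le p^{-3}[F]$.
\end{lemma}
\begin{proof}
Assume that $[F]=1$. Cauchy's estimate on a polydisc of radius $\delta/2j$ bounds the $j$th derivative, as a multilinear form, by
\begin{equation}\label{eq:cauchy}
\|F^{(j)}(u)\|\le(2j/\delta)^j(2+\|u\|),\qquad u\in X .
\end{equation}
Fix a small $\kappa>0$ and an integer $n>8/\kappa$. Put $d=\lceil\kappa J/\log J\rceil$, $x=\Pi_du$ and $v=\Pi_Ju-x$. By \eqref{eq:tail}, $\E\|v\|^2\le p^{-\kappa+o(1)}$. Expand $F(x+v)$ in $v$ up to degree $n-1$. The remainder is at most $c(1+\|u\|)\|v\|^n$. By the equivalence of Gaussian moments, its $L^2(\mu)$ norm is at most $p^{-4}$ for large $p$.

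In orthonormal coordinates, the Taylor polynomial has at most $J^n$ terms. Each is a partial derivative of $F$ at $x$ times a monomial in $v$, so it depends on $d'\le d+n$ coordinates $\xi_i$. Multiply it by $\prod_i\chi(\xi_i/J)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$, and is supported in $(-2,2)$. Expand the product in a Fourier series on $[-2J,2J]^{d'}$.

Integrate by parts four times in each variable with nonzero frequency, and use \eqref{eq:cauchy} with $j\le4d+n$. For large $p$, the coefficient of index $\nu\in\mathbb Z^{d'}$ is then at most $J^{c_2d}\prod_i(1+|\nu_i|)^{-4}$, where $c_2$ is an absolute constant. By \eqref{eq:mass}, a real Fourier mode of index $\nu$ has mass at most $c(1+|\nu|)^2\le c\prod_i(1+|\nu_i|)^2$ on $\|u\|\le J$. The Taylor polynomial therefore has mass at most
\[
cJ^nJ^{c_2d}3^{d+n}=p^{c_2\kappa+o(1)}
\]
on this ball. Choose $\kappa<\eta/c_2$, and take $g$ within $p^{-4}$ of the polynomial there. Outside the ball, $|F\circ\Pi_J-g|\le2p^\eta(1+\|u\|)$. This region has probability at most $ce^{-J^2/c}$, so it contributes $o(p^{-4})$ to the norm.
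\end{proof}

We next check holomorphy for the pendulum. As long as $|\operatorname{Im}s|\le1$, we have $|\operatorname{Im}\sin s|\le2|\operatorname{Im}s|$, and Gronwall's inequality gives $|\operatorname{Im}s|\le e^{2k}\|\operatorname{Im}u\|$. Take $\delta=e^{-2k}/2$. On the strip, the solution of \eqref{eq:pend} exists on $[0,1]$ and is holomorphic in $u$. It satisfies $|\sin s|,|\cos s|\le2$ and $|s'|\le\|u\|+2k$. Thus $[\sin s(y)]$ and $[\partial_y\sin s(y)]$ are bounded uniformly in $y$.

Both operators are Lipschitz from $X$ to $C[0,1]$. By \eqref{eq:tail}, replacing $u$ by $\Pi_Ju$ changes them by $o(p^{-3})$ in $\|\cdot\|_2$. Let $S(y)$ be the functional $u\mapsto G(\Pi_Ju)(y)$. Then $S(0)=0$, and $S''(y)$ equals $(\Pi_Ju)'(y)$ or $(\Pi_Ju)(y)-k\sin S(y)$.

In the norm $[\cdot]$, the value $S'(0)$, the supremum of $S''$ and the total variation of $S''$ are at most $cJ^5$. For $m=\infty$, this follows from the Nikolskii and Markov inequalities $\|P\|_\infty\le J\|P\|_{L^2}$ and $\|P'\|_\infty\le2J^2\|P\|_\infty$ for polynomials of degree less than $J$ on $[0,1]$. For finite $m$ and large $p$, it holds because $\Pi_Ju=u$ is piecewise linear on a fixed grid.

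The piecewise linear interpolant of $S$ at the points $j/p$ is $\sum_{j=0}^{p-1}B_j\sigma(y-j/p)$, where
\[
B_0=pS(1/p),\qquad pB_j=\int_{-1}^1(1-|t|)\,S''\Big(\frac{j+t}p\Big)dt\quad(j\ge1).
\]
Its error is at most $cJ^5p^{-2}$. Put $F_0=B_0$, $F_1=pB_1$, and $F_j=pB_j-pB_{j-1}$ for $j\ge2$. Then $\sum_j[F_j]\le cJ^5$. Let $g_j$ approximate $F_j$ as in Lemma~\ref{lem:hol}. The $g_j$ have total mass at most $M=cJ^5p^\eta$, and
\[
f(u,y)=g_0(u)\sigma(y)+\frac1p\sum_{j=1}^{p-1}\big(g_1(u)+\dots+g_j(u)\big)\sigma(y-j/p)
\]
satisfies $\|f-G\|_2^2\le cJ^{10}p^{-4}$. We realize $f$ in two ways.

\emph{Stacked, with $D=1$.} Give each term its own branch and balance it together with its trunk neuron. The first term costs at most $cM^{2/(L+1)}$, and each other term costs at most $c(M/p)^{2/(L+1)}$. Hence $\cost(f)^{L+1}\le cM^2p^{L-1}$.

\emph{Unstacked.} Put all neurons of all the $g_j$ in the last hidden layer of the branch. Scale a neuron of mass $m_i$ so that its incoming parameters have norm $\sqrt{m_i}$. Use the trunk functions $\sigma(y)$ and $p^{-1/2}\sigma(y-j/p)$. The neuron then has either one outgoing weight of modulus $\sqrt{m_i}$, or fewer than $p$ of modulus $\sqrt{m_i/p}$. For $L=2$ and $D=1$, the cost is at most $2M+3$. For larger depths, the earlier layers carry $y$ and the at most $2J$ coordinates $\sigma(\pm\Pi_Ju)$, and the cost is at most $c(M+J)$.

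Take $p=\varepsilon^{-1/4+o(1)}$ so that the test MSE is at most $\varepsilon$. Since $\eta$ is arbitrary, both upper bounds follow.

\subsection{The pendulum has unbounded cost}

Let $\varphi$ be piecewise linear, with values $0,1,-1,0$ at $x_1,\dots,x_4$, and zero on $[x_4,1]$. If $m=\infty$, use the grid for $m=5$. Let $U''=\varphi$ with $U(0)=U'(0)=0$. Then $U'>0$ on $(0,x_4)$ and $U'=0$ on $[x_4,1]$.

For the input $t\varphi$, write $s=tU+w$. Then $w''=-k\sin(tU+w)$, and so $|w'|\le k$. By integration by parts, the integral of $\sin(tU+w)$ over any interval in a fixed compact subset of $(0,x_4)$ is $O(1/t)$. Hence $w$ and $w'$ tend to zero uniformly on $[0,x_4]$ as $t\to\infty$. The pendulum is unforced afterwards, so
\[
G(t\varphi)(1)=tU(1)+Q(tU(1))+o(1).
\]
Here $Q(x)$ is the displacement after time $1-x_4$ of an unforced pendulum released at rest from the angle $x$. It is $2\pi$-periodic. It is not constant, since $Q'(\pi)=\cosh(\sqrt k(1-x_4))-1>0$.

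Let $t_1<t_2<\cdots$ be the positive values of $t$ at which $tU(1)$ equals, modulo $2\pi$, one of two fixed angles with different values of $Q$. The slopes of the consecutive chords of $t\mapsto G(t\varphi)(1)$ at these points alternate between two distinct limits. They therefore have infinite total variation.

For a piecewise linear $g$ on $\R$, let $V(g)$ be the total variation of $g'$. Every downward jump of $(\sigma\circ g)'$ occurs where $g>0$ and is a jump of $g'$. The sum of all its signed jumps is at most $2\operatorname{Lip}(g)$. Thus $V(\sigma\circ g)\le2V(g)+2\operatorname{Lip}(g)$. By \eqref{eq:atoms} and its FNN version, networks of bounded cost and fixed depths have uniformly bounded $V(t\mapsto f(t\varphi,1))$.

Such networks are also uniformly Lipschitz on bounded sets. Since $\mu$ charges every open set, if they converged to $G$ in $\|\cdot\|_2$ they would converge pointwise. The total variation of the chord slopes above would then be finite. This contradiction shows that $C(\varepsilon)\to\infty$ and completes the proof of Theorem~\ref{thm:cost}.\qed

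\section{Branch depth}\label{apd:depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\emph{Stacked, $\tau<r^{1/\theta}$.} Choose $\theta'>\theta$ and $r'$ with $\tau^{\theta'}<r'<r$. With probability tending to one, all labels have modulus at most $M=c\sqrt{\log N}=O(\sqrt L)$. Add $M$ to the labels and fit them by Lemma~\ref{lem:mem}. Then subtract $M$ at cost $2M$, using one more branch and one more trunk neuron whose only nonzero parameters are their last biases. This interpolant has cost at most
\[
H(4M^2N^{\theta'})^{1/H}+2M=(\tau^{\theta'}+o(1))L .
\]
For large $L$, every trained $f$ therefore has $K\le r'$. By \eqref{eq:sparse}, $\sum_{j\ge r}q_j\le r(r'/r)^{(L-1)/2}$.

The input to the last trunk layer, with a $1$ appended, has norm at most $2(1+\cost(f))^{D/2}=O(L^{D/2})$. Hence
\[
\Big\|\sum_{j\ge r}(b_j(u)-b_j(0))\,t_j(y)\Big\|_2\le O(L^{D/2})\sum_{j\ge r}q_j\to0 .
\]
The rest of $f$ is a function of $y$ plus at most $r-1$ products. So $\err_N\ge\varepsilon_{r-1}-o(1)>\varepsilon$.

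\emph{Stacked, $\tau>r$.} Choose $f_0=\phi_0+\sum_{j\le r}b_jt_j$ with test MSE below $\varepsilon$. We may take the $b_j$ bounded, and then nonnegative by changing $\phi_0$. By density, we may take $b_j=\sigma\circ g_j$ with $g_j$ shallow, and $\phi_0$ a shallow net in $y$.

Extend each $b_j$ to depth $L$ by scalar layers of weight one. Realize the terms of $\phi_0$ with branches whose only nonzero parameter is the last bias. The cost is $C=rL+O(1)$. The function $(C/j)^j$ increases for $j\le C/e$, and $r>e$. So for large $L$ we have $\Gamma(C)=(C/H)^H=O(r^L)$.

The function $f_0$ does not depend on $L$, so its training MSE converges in probability to its test MSE. By Lemma~\ref{lem:gen}, a trained network for the budget $C$ has test MSE at most
\[
(1+\eta)\train(f_0)+O\big(L^{10}(r/\tau)^L\big).
\]
For small $\eta$, this is below $\varepsilon$ with probability tending to one.

\emph{Unstacked.} Approximate $G$ in $\|\cdot\|_2$ by $\sum_{j=1}^n\mathbf 1_{V_j}(u)g_j(y)$, with disjoint measurable sets $V_j$ and shallow nets $g_j$. Let $z=\sigma\circ g$, with $g$ shallow, approximate $\sum_jj\mathbf 1_{V_j}$ in $L^2(\mu)$. The hat function $\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is Lipschitz. So the approximations can be chosen to make
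\[
f_0(u,y)=\sum_{j=1}^n\Lambda(z(u)-j)\,g_j(y)
\]
have test MSE below $\varepsilon$.

This is an unstacked DeepONet. Two branch layers compute $z$, the next $L-4$ pass it on with weight one, and the last two form the hat functions and combine them. The cost is $C=L+O(1)$, so $\Gamma(C)\le e^{C/e}=O(e^{L/e})$. We conclude as in the previous case.
\end{proof}

\section{Fully-connected networks}\label{apd:fnn}

\begin{lemma}\label{lem:prod}
For every $n\ge1$, some shallow net of mass at most $cn$ approximates $\sigma(v)\sigma(v')$ within $c2^{-n}$ on $[-2,2]^2$.
\end{lemma}
\begin{proof}
Let $\sigma_0$ be the convolution of $\sigma$ with a smooth even probability density on $[-1,1]$. Put $\sigma_n(t)=2^{-n}\sigma_0(2^nt)$, so that $|\sigma_n-\sigma|\le2^{-n}$. On $[-2,2]$,
\[
\sigma_n(t)=\sum_{j=0}^n2^{-j}\psi_j(2^jt),
\]
where $\psi_0$ is a smooth cutoff of $\sigma_0$, and $\psi_j(t)=\sigma_0(t)-2\sigma_0(t/2)$ for $j\ge1$. Both functions lie in $C_c^\infty(\R)$.

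Apply \eqref{eq:ridge} to each of the four functions $F=\psi_i\otimes\psi_j$. The Fourier transform of $g_w''$ is a constant times $|\omega|^3\widehat F(\omega w)$, which is bounded in $W^{1,2}(\R)$ uniformly in $w$. Hence $\|g_w''\|_{L^1(\R)}\le c$. Also $|g_w(0)|+|g_w'(0)|\le c$. By \eqref{eq:mass}, $F(2^iv,2^jv')$ has mass at most $c2^{\max(i,j)}$ on the square. So $\sigma_n(v)\sigma_n(v')$ has mass at most $c\sum_{i,j\le n}2^{-\min(i,j)}\le cn$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fnn}]
A stacked DeepONet is an unstacked one of equal cost, so $a_\un\le a_\st$. Now let $f$ be unstacked, with cost $C$ and test MSE at most a small $\varepsilon$. Put $A=(1+C)^{H/2}$ and $J=\lceil\log(A/\varepsilon)\rceil$.

Append a constant neuron to each hidden branch layer and each trunk layer, so that all biases become weights. Each layer then has norm at most $\sqrt{1+C}$. Normalizing the layers and using Cauchy--Schwarz, we obtain
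\[
f(u,y)=\sum_{i,j}c_{ij}\,\sigma(\langle w_i,h(u)\rangle)\,\sigma(\langle\tilde w_j,\tilde h(y)\rangle),\qquad\sum_{i,j}|c_{ij}|\le A .
\]
Here $w_i$ and $\tilde w_j$ are unit vectors. The maps $h$ and $\tilde h$ are computed from $(u,1)$ and $(y,1)$ by $L-2$ and $D-1$ layers, which have no biases and norms at most one.

The function $f$ is $2A$-Lipschitz in $u$. By \eqref{eq:tail}, replacing $u$ by $\Pi_Ju$ changes it by $O(\varepsilon)$ in $\|\cdot\|_2$. Apply Lemma~\ref{lem:prod} to each product, with $v=\langle w_i,h\rangle/J$, $v'=\langle\tilde w_j,\tilde h\rangle$ and $n=3J$. This gives a shallow net in $(h,\tilde h)$ of mass at most $cAJ^2$. On $\|u\|\le J$, its error is at most $cAJ2^{-3J}=O(\varepsilon)$. Elsewhere its error is at most $cAJ^2(1+\|u\|)$, which contributes $O(\varepsilon)$ to $\|\cdot\|_2$.

The first $H'-2$ layers of an FNN can compute $h(\Pi_Ju)$, $\tilde h(y)$ and the constant $1$ in parallel. Where extra layers are needed, we put them at the front and let them carry $\sigma(\pm\Pi_Ju)$, $y$ and $1$. These $H'-2$ layers have squared norms at most $cJ$. The last two layers realize the shallow net, and only the first layer needs biases. Balancing gives $C_\fnn(4\varepsilon)^{H'}\le A^2J^c$. Taking $C\le C_\un(\varepsilon)+1$ proves $a_\fnn\le a_\un$.

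If $a_\un=0$, then $\alpha_\fnn\ge1$ by Theorem~\ref{thm:order}. Otherwise $C_\un(\varepsilon)\to\infty$, and the same theorem gives $\alpha_\un\le\theta/(1+a_\un)\le\theta\alpha_\fnn$. The comparison of $\alpha_\un$ with $\alpha_\st$ is identical.

Finally, let $G(u)(y)=\sigma(y-x)$ with $x=\int_0^1u$. An FNN represents $G$ exactly, so $\alpha_\fnn\ge1$. Write $u=xu_*+u^\perp$, where $u_*\in X$ is fixed and $u^\perp$ is independent of $x$. For a DeepONet $f$ of cost $C$, let $F(x,y)$ be its average over $u^\perp$. The density of $x$ is bounded below on $[0,1]$, so
\[
\|F-\sigma(y-x)\|_{L^2([0,1]^2)}\le c\|f-G\|_2 .
\]
By \eqref{eq:atoms}, the mixed difference $F(x+t,y+t)-F(x+t,y)-F(x,y+t)+F(x,y)$ has modulus at most $c_3At^2$, where $A=(1+C)^{H/2}$ and $c_3\ge1$. The same difference of $\sigma(y-x)$ equals $-\sigma(t-|y-x|)$.

Take $t=1/(4c_3A)$. The two differences are at least $t/4$ apart on the part of $[0,1-t]^2$ where $|y-x|\le t/2$, which has area at least $t/2$. Therefore $\|f-G\|_2^2\ge cA^{-3}$. It follows that $a_\st\ge a_\un\ge2/3$, and Theorem~\ref{thm:order} bounds both orders by $3\theta/5$.
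\end{proof}

\end{document}
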